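\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lip}{\mathsf{Lip}}
\newcommand{\Err}{\mathsf{Err}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1,#2}

\title{An Elementary Analysis of Active Single-Index Regression\\
with Unknown Link Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the problem $\min_{f,x}\norm{f(Ax)-b}_p^p$, where $f$ ranges over $1$-Lipschitz link functions, $A\in\R^{n\times d}$ is known, and the entries of $b$ must be queried. In, Li, Tai and Wu recently showed that, for every $p\ge1$, a $(1+\eps)$-approximation with the usual additive term can be found from $O(d^{1\vee p/2}\eps^{-(p\vee2)}\operatorname{poly}\log n)$ non-adaptive queries. A short, self-contained proof of their theorem is given. It consists of a counting argument, a scalar exponential inequality and a telescoping sum, and it treats all $p\ge 1$ together. The resulting bound depends on $n$ through a single factor $\log n$, and this factor is shown to be necessary.
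\end{abstract}

\section{Introduction}

In $\ell_p$-regression, one is given a tall matrix $A\in\R^{n\times d}$ and a vector $b\in\R^n$ and wishes to minimize $\norm{Ax-b}_p$. In the \emph{active} version of the problem, $A$ is free to inspect but each entry of $b$ costs one query. Sampling the rows by their Lewis weights~\cite{Lewis,CP} gives nearly optimal query bounds for this task~\cite{MMWY}.

A \emph{single-index model} passes each coordinate of $Ax$ through a link function $f$. Let $\lip_1$ be the set of $1$-Lipschitz functions $f:\R\to\R$ with $f(0)=0$. The regression problem becomes
\[
  \min_{f\in\lip_1,\ x\in\R^d}\norm{f(Ax)-b}_p^p .
\]
Let $(f^*,x^*)$ be an optimal pair, with ties broken in favour of smaller $\norm{Ax^*}_p$. We seek $(\hat f,\hat x)\in\lip_1\times\R^d$ such that
\begin{equation}\label{eqn:goal}
  \norm{\hat f(A\hat x)-b}_p^p\le(1+\eps)\norm{f^*(Ax^*)-b}_p^p+\eps\norm{Ax^*}_p^p .
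\end{equation}

The first results concerned a \emph{known} link function, for which $\hat f=f^*$ is fixed in advance. Gajjar, Hegde and Musco~\cite{GHM} obtained a constant-factor version of \eqref{eqn:goal} for $p=2$ with $\tilde O(d^2/\eps^4)$ queries, and showed that the additive term cannot be dropped. Gajjar et al.~\cite{GTX} lowered the bound to $\tilde O(d/\eps^2)$. Li and Tai~\cite{LT} then achieved \eqref{eqn:goal} for all $p\ge1$ with $\tilde O(d^{1\vee p/2}/\eps^{p\vee2})$ queries.

For an \emph{unknown} link function, a constant-factor approximation for $p=2$ appears in~\cite{GTX}. In, Li, Tai and Wu~\cite{ILTW} settled the general case, achieving \eqref{eqn:goal} with $O(d^{1\vee p/2}\eps^{-(p\vee2)}\operatorname{poly}\log n)$ queries. Theirs is the only proof we know of, and it has many stages. It splits the rows, divides the coordinates into three classes, symmetrizes, and bounds two Dudley integrals. One integral is imported from~\cite{LT}, and the other requires a nonlinear reparametrization of $\lip_1$. The error bound is then bootstrapped over $\log\log(1/\eps)$ rounds, and $p=1$ is handled separately.

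\subsection{Our Results}

Our main contribution is an elementary proof of the theorem of~\cite{ILTW} that needs none of these stages. It also makes the logarithmic factors explicit.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For every constant $p\ge1$, there is a randomized algorithm that achieves \eqref{eqn:goal} with probability at least $0.9$ using
\[
  O\left(\frac{d^{1\vee p/2}}{\eps^{p\vee2}}\,\ln^{p\vee2}\Bigl(\frac{2d}{\eps}\Bigr)\ln(2n)\right)
\]
non-adaptive queries.
\end{theorem}

The proof is contained in Sections~\ref{sec:prelim} and~\ref{sec:upper}. It quotes no result on subspace embeddings, metric entropy or suprema of random processes.

Section~\ref{sec:lower}, which is independent of that proof, gives two lower bounds. Theorem~\ref{thm:code} recovers the lower bound of~\cite{ILTW} for $p>2$ by a shorter version of their argument. Theorem~\ref{thm:log} shows that $\Omega(\log n)$ queries are needed even for $d=1$ and constant $\eps$. This answers the question, raised in~\cite{ILTW}, of whether the dependence on $n$ can be eliminated.

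\subsection{Technique Overview}

\paragraph{Upper Bound.}
As in~\cite{GTX,LT,ILTW}, we sample by Lewis weights and minimize the sampled loss plus $\eps\norm{Ax}_p^p$. The analysis has three steps.

The first step partitions the vectors $f(Ax)$ into few cells of small diameter. We approximate $x$ by an integer combination of the normalized rows of $A$, chosen to minimize an $\ell_1$-penalized squared error. The fact that no change of a coefficient by $\pm1$ helps bounds both the error and the size of the combination. Entropy estimates of this kind go back to Bourgain, Lindenstrauss and Milman~\cite{BLM} and are usually derived from the dual Sudakov inequality. Proofs by sparse or greedy approximation, in the tradition of Maurey's method, appear in~\cite{Zhang,Tem}, and a related integer approximation is constructed in~\cite[Lemma~4.2]{EW}. We describe $f$ by the classical grid encoding~\cite{KT} on each of $O(\log n)$ dyadic intervals. That $f$ should be discretized at several scales was observed in~\cite{GTX}.

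The second step telescopes the loss along these partitions. At each scale we replace the loss by its coordinatewise \emph{infimum} over the cell, as in bracketing arguments~\cite{Oss}. Every increment is then controlled by the loss of the vector we started from. We combine this with a self-normalized inequality of the type in~\cite{BT,Del,FGL}, which needs no bound on the summands and may have the sampled loss on its right-hand side. As a result, large residuals need no special treatment, and the sampled loss need not be bounded uniformly beforehand.

The third step lets the regularizer pay for the sampling error, a familiar device for penalized estimators~\cite{BvdG}. Our error bound at $(\hat f,\hat x)$ contains the term $\eps\norm{A\hat x}_p^p$, and the regularizer cancels it exactly. This replaces the bootstrapping.

\paragraph{Lower Bound.}
For $p>2$ we keep the idea of~\cite{ILTW}: one large label is hidden among nearly orthogonal rows, and any output is valid for only a short list of locations. Using soft thresholding in place of their ReLU makes the bound on $\norm{Ax^*}_p$ immediate. For the $\Omega(\log n)$ bound, we note that a Lipschitz function can have independent signs at geometrically spaced points.

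\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The symbols $\vee$ and $\wedge$ denote maximum and minimum, $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_n$ is the standard basis of $\R^n$. The exponent $p\ge1$ is fixed, and the constants hidden in $\lesssim$, $O$ and $\Omega$ depend only on $p$. Throughout,
\[
  s=p\wedge2,\qquad q=p\vee2,\qquad r=\frac{q}{q-1}\in(1,2],\qquad D=d^{p/s}=d^{1\vee p/2}.
\]
The rows of $A$ are $a_1,\dots,a_n$, and the loss of a vector $h\in\R^n$ is $L(h)=\norm{h-b}_p^p$.

\paragraph{Lewis weights.}
The problem depends on $A$ only through its column space, and a zero row adds the same amount to the loss of every solution. For the upper bound we may therefore assume that $A$ has rank $d$ and no zero rows. We include the standard proof of the next lemma.

\begin{lemma}[Lewis~\cite{Lewis}]
There are an invertible matrix $M$, unit vectors $u_i\in\R^d$ and numbers $w_i>0$ such that $Ma_i=w_i^{1/p}u_i$ for all $i$ and $\sum_iw_iu_iu_i^\top=I$.
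\end{lemma}

\begin{proof}
Since the rows span $\R^d$, the function $\ln|\det M|-\frac1p\sum_i\norm{Ma_i}_2^p$ attains its maximum at an invertible $M$. Define $w_i$ and the unit vector $u_i$ by $Ma_i=w_i^{1/p}u_i$. Differentiating along $(I+tH)M$ at $t=0$ gives $\tr H=\sum_iw_iu_i^\top Hu_i$ for every matrix $H$.
\end{proof}

The $w_i$ are the $\ell_p$-Lewis weights of $A$, and taking traces gives $\sum_iw_i=d$. Replacing $A$ by $AM^\top$, we have for all $x,x'\in\R^d$
\begin{equation}\label{eqn:lewis}
  (Ax)_i=w_i^{1/p}\inner{u_i}{x},\qquad
  \inner{x}{x'}=\sum_iw_i\inner{u_i}{x}\inner{u_i}{x'} .
\end{equation}

\section{Upper Bound}\label{sec:upper}

Algorithm~\ref{alg:main} is the algorithm of~\cite{ILTW}, with sampling with replacement in place of row splitting. The minimum in its last line is attained, because the regularizer confines $x$ to a bounded set and $\lip_1$ is compact under locally uniform convergence.

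\begin{algorithm}[ht]
\caption{Active single-index regression}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE the matrix $A$, query access to $b$, an accuracy $\eps$, a sample size $m$
\STATE Compute the Lewis weights of $A$ and set $\mu_i\gets\frac12\left(\frac{w_i}{d}+\frac1n\right)$ for $i\in[n]$
\STATE Draw $i_1,\dots,i_m$ independently from the distribution $\mu$ and query $b_{i_1},\dots,b_{i_m}$
\STATE Define $\hat L(h)=\frac1m\sum_{j=1}^m|h_{i_j}-b_{i_j}|^p/\mu_{i_j}$ for $h\in\R^n$
\STATE Return a minimizer $(\hat f,\hat x)$ of $\hat L(f(Ax))+\eps\norm{Ax}_p^p$ over $\lip_1\times\R^d$
\end{algorithmic}
\end{algorithm}

Note that $\E\hat L(h)=L(h)$ for each fixed $h$. Define
\[
  \Err(h)=\hat L(h)-L(h),\qquad V(h)=\hat L(h)+L(h),
\]
and, for $R>0$,
\[
  T_R=\{f(Ax): f\in\lip_1,\ \norm{Ax}_p^p\le R\}\subseteq\R^n .
\]
The analysis rests on the following error bound.

\begin{theorem}\label{thm:error}
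Let $R>0$ and $\eps,\delta\in(0,1)$. Suppose that $m\ge CD\eps^{-q}\ln^q(2d/\eps)\ln(2n/\delta)$, where $C$ is a sufficiently large constant depending only on $p$. With probability at least $1-\delta$,
\[
  |\Err(h)-\Err(h')|\le\eps\bigl(R+V(h)+V(h')\bigr)\qquad\text{for all }h,h'\in T_R .
\]
\end{theorem}

It yields the main theorem.

\begin{theorem}\label{thm:main}
Let $p\ge1$ be a constant, $A\in\R^{n\times d}$, $b\in\R^n$ and $\eps\in(0,1)$. There is a randomized algorithm that makes
\[
  O\bigl(D\eps^{-q}\ln^q(2d/\eps)\ln(2n)\bigr)
\]
non-adaptive queries to $b$ and returns $(\hat f,\hat x)\in\lip_1\times\R^d$ such that, for each fixed $(f^*,x^*)\in\lip_1\times\R^d$, optimal or not, \eqref{eqn:goal} holds with probability at least $0.9$. The number of queries is also $O(D\eps^{-q}\ln^{q+1}(2n))$.
\end{theorem}

This contains~\cite[Theorem~3.2]{ILTW}. That statement also mentions a diagonal matrix $\Lambda$, which comes from the row splitting and does not occur in the guarantee.

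\subsection{Partitioning $T_R$}

We first approximate $x$ by a short integer combination of $u_1,\dots,u_n$.

\begin{lemma}\label{lem:integer}
For every $x\in\R^d$ there is $c\in\Z^n$ such that the residual $v=x-\sum_ic_iu_i$ satisfies
\[
  \max_i|\inner{u_i}{v}|\le2,\qquad\text{and}\qquad
  \norm{c}_1\le2\sum_iw_i|\inner{u_i}{x}|^s .
\]
\end{lemma}

\begin{proof}
Choose $c\in\Z^n$ to minimize $\norm{v}_2^2+3\norm{c}_1$, and put $y_i=\inner{u_i}{x}$ and $z_i=\inner{u_i}{v}$. Adding $\sigma\in\{-1,1\}$ to $c_i$ changes the first term by $1-2\sigma z_i$ and increases the second by at most $3$. Hence $|z_i|\le2$. If $c_i\ne0$ and $\sigma=-\sgn c_i$, the second term decreases by $3$, and hence $z_i\sgn c_i\ge1$. Therefore, by \eqref{eqn:lewis},
\[
  \norm{c}_1\le\sum_ic_iz_i=\inner{x-v}{v}=\sum_iw_i(y_i-z_i)z_i .
\]
Finally, $(y_i-z_i)z_i\le(y_i^2/4)\wedge(2|y_i|)\le2|y_i|^s$, because $1\le s\le2$.
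\end{proof}

\begin{lemma}\label{lem:cells}
There are partitions $\cC_0=\{T_R\},\cC_1,\cC_2,\dots$ of $T_R$ with $\ln|\cC_k|\lesssim2^{kp}\ln(2n)$ such that any $h,h'$ in the same cell of $\cC_k$ satisfy
\[
  |h_i-h_i'|^p\le\tau_k\mu_i\quad\text{for all }i\in[n],
  \qquad\text{where }\tau_k=24^p\,2^{-kp}DR .
\]
\end{lemma}

\begin{proof}
The map $f\mapsto\lambda f(\cdot/\lambda)$ preserves $\lip_1$ for $\lambda>0$, so $T_{\lambda^pR}=\lambda T_R$. We may thus assume that $DR=d$. Let $\norm{Ax}_p^p\le R$ and $y_i=\inner{u_i}{x}$. H\"older's inequality and \eqref{eqn:lewis} give
\begin{equation}\label{eqn:holder}
  \sum_iw_i|y_i|^s\le d^{1-s/p}R^{s/p}=1 .
\end{equation}
It follows that $\norm{y}_\infty^2\le\norm{x}_2^2=\sum_iw_iy_i^2\le\norm{y}_\infty^{2-s}$, and so $\norm{y}_\infty\le1$. Let $\rho_i$ be $(2d\mu_i)^{1/p}$ rounded up to an integer power of $2$. Then
\[
  |(Ax)_i|\le w_i^{1/p}\le\rho_i\le4(d\mu_i)^{1/p}.
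\]
Since $1/(2n)\le\mu_i\le1$, the $\rho_i$ take only $O(\ln(2n))$ distinct values.

Put $K=2^k$. It suffices to ensure that $|h_i-h'_i|\le6\rho_i/K$ within each cell. For $k=0$ this holds because $|h_i|\le\rho_i$ on $T_R$. For $k\ge1$, fix a representation $h=f(Ax)$ with $\norm{Ax}_p^p\le R$ for each $h\in T_R$, and label $h$ by
\begin{enumerate}[label=(\roman*),topsep=3pt,itemsep=0pt]
\item the vector $c$ that Lemma~\ref{lem:integer} assigns to $Kx$;
\item for each distinct value $\rho$ among the $\rho_i$, the integers $\lfloor(K/\rho)f(j\rho/K)\rfloor$, $j=-K,\dots,K$.
\end{enumerate}
The cells of $\cC_k$ are the sets of vectors with a common label.

By \eqref{eqn:holder}, $\norm{c}_1\le2K^s\le2K^p$. So $c$ is a sum of $\lfloor 2K^p\rfloor$ vectors from $\{0,\pm e_1,\dots,\pm e_n\}$ and has at most $(2n+1)^{2K^p}$ possible values. Each sequence in (ii) vanishes at $j=0$ and has steps in $\{-1,0,1\}$, so it has at most $3^{2K}$ possible values. Hence $\ln|\cC_k|\lesssim K^p\ln(2n)$.

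Suppose that $f_1(Ax_1)$ and $f_2(Ax_2)$ have the same label. By (i), $|\inner{u_i}{x_1-x_2}|\le4/K$, so $|(Ax_1)_i-(Ax_2)_i|\le4\rho_i/K$. By (ii), $|f_1-f_2|\le\rho_i/K$ at the points $j\rho_i/K$. As $f_1-f_2$ is $2$-Lipschitz, $|f_1-f_2|\le2\rho_i/K$ on all of $[-\rho_i,\rho_i]$. Together these give $|f_1(Ax_1)_i-f_2(Ax_2)_i|\le6\rho_i/K$.
\end{proof}

\subsection{Main Error Bound}

For $\phi:[n]\to\R$, write $P\phi=\sum_i\mu_i\phi(i)$ and $\hat P\phi=\frac1m\sum_j\phi(i_j)$.

\begin{lemma}\label{lem:tail}
For every $\phi:[n]\to\R$ and $\theta>0$, with probability at least $1-2e^{-\theta}$,
\[
  |(\hat P-P)\phi|\le(\hat P+P)|\phi|^r+\theta/m .
\]
\end{lemma}

\begin{proof}
We have $e^{t-|t|^r}\le1+t+|t|^r$ for all real $t$. For $|t|\le1$ this follows from $e^t\le1+t+t^2$, and for $|t|\ge1$ the number $1$ lies between the two sides. By independence,
\[
  \E\exp\bigl(m\hat P(\phi-|\phi|^r)\bigr)
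  \le\bigl(1+P(\phi+|\phi|^r)\bigr)^m
  \le\exp\bigl(mP(\phi+|\phi|^r)\bigr).
\]
Apply Markov's inequality, and repeat with $-\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
It suffices to prove the bound up to a constant factor, which can be removed by rescaling $\eps$. Let $J=\lceil\log_2(D/\eps^q)\rceil$ and $\eta=\eps/J$. Since $J\lesssim\ln(2d/\eps)$, we have $m\ge D\eta^{-q}\ln(2n/\delta)$.

For $h\in T_R$, let $\cC_k(h)$ be its cell in $\cC_k$, and define functions on $[n]$ by
\[
  g(i)=\frac{|h_i-b_i|^p}{\mu_i},\qquad
  g_k(i)=\inf_{h'\in\cC_k(h)}\frac{|h'_i-b_i|^p}{\mu_i},\qquad
  \Delta_k=g_{k+1}-g_k .
\]
Then $\Err(h)=(\hat P-P)g$ and $V(h)=(\hat P+P)g$. Since $t\mapsto t^{p/q}$ is subadditive, Lemma~\ref{lem:cells} gives $0\le g^{1/q}-g_k^{1/q}\le\tau_k^{1/q}$. The mean value theorem for $t\mapsto t^q$ turns this into
\begin{equation}\label{eqn:bracket}
  0\le g-g_k\le q\,\tau_k^{1/q}g^{1/r}.
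\end{equation}
Using \eqref{eqn:bracket} for $k$ and $k+1$, and $r/q=r-1$, we obtain $|\Delta_k|^r\le q^r\tau_k^{r-1}g$.

As $h$ varies, $\Delta_k$ ranges over at most $N_k=|\cC_k|\,|\cC_{k+1}|$ functions, none of which depends on the sample. Apply Lemma~\ref{lem:tail} to each function $\lambda_k\Delta_k$ with $\theta=\theta_k$, where
\[
  \lambda_k=\eta^{q-1}/\tau_k,\qquad
  \theta_k=\ln(2^{k+2}N_k/\delta)\lesssim2^{kp}\ln(2n/\delta).
\]
The total failure probability is at most $\sum_{k\ge0}2N_ke^{-\theta_k}=\delta$. Observe that $(\lambda_k\tau_k)^{r-1}=\eta$ and $\theta_k\tau_k\lesssim DR\ln(2n/\delta)\le m\eta^qR$. Thus, with probability at least $1-\delta$, for all $k$ and all $h\in T_R$,
\[
  |(\hat P-P)\Delta_k|
  \le\lambda_k^{r-1}(\hat P+P)|\Delta_k|^r+\frac{\theta_k}{m\lambda_k}
  \le q^r\eta V(h)+\frac{\theta_k\tau_k}{m\eta^{q-1}}
  \lesssim\eta\bigl(R+V(h)\bigr).
\]
At the last scale $\tau_J\lesssim\eps^qR$, so \eqref{eqn:bracket} gives $0\le g-g_J\lesssim\eps R^{1/q}g^{1/r}\le\eps(R+g)$. Writing $g-g_0=\sum_{k<J}\Delta_k+(g-g_J)$ and using $J\eta=\eps$, we conclude that
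\[
  |\Err(h)-(\hat P-P)g_0|\lesssim\eps\bigl(R+V(h)\bigr).
\]
Since $\cC_0$ has one cell, $g_0$ is the same for all $h\in T_R$. The triangle inequality finishes the proof.
\end{proof}

\subsection{$(1+\eps)$-Approximation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n\le D\eps^{-q}$, query all of $b$ and minimize $L(f(Ax))+\eps\norm{Ax}_p^p$. This gives \eqref{eqn:goal} within both query bounds. Otherwise, run Algorithm~\ref{alg:main} with the sample size of Theorem~\ref{thm:error} for $\delta=\eps/420$. Now $d/\eps\le n$, so both query bounds hold again.

Let $h^*=f^*(Ax^*)$, $\hat h=\hat f(A\hat x)$ and $B=L(h^*)+\norm{Ax^*}_p^p$. We show that, for $\eps\le1/2$, we have $L(\hat h)-L(h^*)\le86\eps B$ with probability at least $0.9$. Replacing $\eps$ by $\eps/86$ then proves the theorem.

By Markov's inequality, $\hat L(h^*)\le20L(h^*)$ with probability at least $0.95$. On this event, the choice of $(\hat f,\hat x)$ gives
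\begin{equation}\label{eqn:basic}
  \hat L(\hat h)+\eps\norm{A\hat x}_p^p\le\hat L(h^*)+\eps\norm{Ax^*}_p^p\le20B .
\end{equation}
If $B=0$, then $\hat h=h^*=0$ and we are done. Otherwise, with probability at least $0.95$, the conclusion of Theorem~\ref{thm:error} holds for all the radii $B,2B,\dots,\lceil20/\eps\rceil B$, of which there are at most $21/\eps$. Let $R$ be the smallest of them with $R\ge\norm{A\hat x}_p^p$; it exists by \eqref{eqn:basic}. Then $\hat h,h^*\in T_R$ and $R\le B+\norm{A\hat x}_p^p$. Using \eqref{eqn:basic} again,
\begin{align*}
  L(\hat h)-L(h^*)
  &\le\hat L(\hat h)-\hat L(h^*)+\eps\bigl(R+V(\hat h)+V(h^*)\bigr)\\
  &\le\eps\norm{Ax^*}_p^p-\eps\norm{A\hat x}_p^p
     +\eps\bigl(B+\norm{A\hat x}_p^p+L(\hat h)+L(h^*)+40B\bigr)\\
  &=\eps L(\hat h)+42\eps B .
\end{align*}
Since $L(h^*)\le B$, it follows that $(1-\eps)\bigl(L(\hat h)-L(h^*)\bigr)\le43\eps B$, as required.
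\end{proof}

The output enters this proof only through the first inequality in \eqref{eqn:basic}. The theorem therefore remains true when both the minimization and $f^*$ are restricted to a subclass of $\lip_1$, and in particular for a known link function.

\section{Lower Bound}\label{sec:lower}

Both bounds below allow adaptive queries. They are stated for deterministic algorithms on a random input and extend to randomized algorithms by Yao's principle. The first is~\cite[Theorem~4.2]{ILTW}.

\begin{theorem}\label{thm:code}
Let $p>2$, $0<\eps\le8^{-p}/2$ and $d\ge256p\ln(2d/\eps)$. There are $f\in\lip_1$, a matrix $A$ with $d$ columns and a distribution of $b$ with the following property. Any deterministic algorithm that achieves \eqref{eqn:goal} for the known link function $f$ with probability at least $4/5$ makes $\Omega\bigl(d^{p/2}\eps^{-p}/\ln^{p/2}(2d/\eps)\bigr)$ queries in the worst case.
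\end{theorem}

\begin{proof}
Set $B=8^{-p}/\eps\ge2$, $\tau=\sqrt{4p\ln(2d/\eps)/d}\le1/8$ and $n=\lfloor(B/\tau)^p\rfloor$. It suffices to show that $\Omega(n)$ queries are needed. Since $n<(2d/\eps)^p$, we have $n^2e^{-d\tau^2/2}<1$. Hoeffding's inequality for random sign vectors and a union bound give unit vectors $a_1,\dots,a_n\in\R^d$ with $|\inner{a_i}{a_j}|\le\tau$ for $i\ne j$. Take these as the rows of $A$. Let $f(t)=\sgn(t)\max\{|t|-\tau,0\}$, and let $b=Be_i$ with $i$ uniform on $[n]$.

Any $x$ with loss at most $B^p$ has $\norm{f(Ax)}_p\le2B$. As $|t|\le|f(t)|+\tau$, it also has $\norm{Ax}_p\le2B+\tau n^{1/p}\le3B$. Since $f(Aa_i)=(1-\tau)e_i$, the optimal loss is at most $(B-7/8)^p$; it is therefore attained, and $\norm{Ax^*}_p\le3B$. A successful output $\hat x$ thus has loss at most
\[
  (B-\tfrac78)^p+\eps(1+3^p)B^p\le(B-\tfrac78)^p+2^{-p}B^{p-1}\le(B-\tfrac12)^p ,
\]
where the last step uses the mean value theorem and $B-7/8\ge B/2$. So $f(A\hat x)_i\ge1/2$ and $\norm{f(A\hat x)}_p\le2B$. It follows that any one output succeeds for at most $(4B)^p\le n/2$ values of $i$.

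Suppose that the algorithm makes at most $Q$ queries, and run it on $b=0$. If it does not query coordinate $i$, it returns the same output on $Be_i$. Hence $4n/5\le Q+n/2$.
\end{proof}

\begin{theorem}\label{thm:log}
Let $p\ge1$ and $0<\eps<3^{-p}/4$. For every sufficiently large $n$, there are $A\in\R^{n\times1}$ and a distribution of $b$ with the following property. Any deterministic algorithm that achieves \eqref{eqn:goal} for an unknown link function with probability greater than $1/2$ makes $\Omega(\ln n)$ queries in the worst case.
\end{theorem}

\begin{proof}
Let $N=\lceil2^p\rceil$ and $\gamma=N^{-1/p}\le1/2$. Let $K=\Omega(\ln n)$ be the largest integer with $N+\dots+N^K\le n$, and let $\sigma_1,\dots,\sigma_K$ be independent uniform signs. For each $k\in[K]$, form a block of $N^k$ rows with $a_i=\gamma^k$ and $b_i=\sigma_k\gamma^k/3$. All remaining rows and labels are zero.

The piecewise linear function through $(0,0)$ and the points $(\gamma^k,\sigma_k\gamma^k/3)$ has slopes at most $(1+\gamma)/(3(1-\gamma))\le1$ in absolute value. With $x=1$ it has zero loss, and $\norm{Ax}_p^p=K$. So \eqref{eqn:goal} requires loss at most $\eps K$.

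An algorithm making at most $K/2$ queries leaves at least $K/2$ blocks untouched. Given the answers it receives, the signs of these blocks are still independent and uniform, while its prediction on each block is a fixed number. With probability at least $1/2$, the prediction is zero or has the wrong sign on at least $K/4$ blocks. Each such block contributes at least $N^k(\gamma^k/3)^p=3^{-p}$ to the loss, for a total exceeding $\eps K$.
\end{proof}

\end{document}
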